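\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\stp}{\stackrel{P}{\rightarrow}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\vt}{\vartheta}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}

\begin{document}
\title[Bootstrapping return times]{Bootstrapping Return Times and Other Long-Window Statistics of Extremes with Short Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Davis, Mikosch and Cribben \cite{DMC} studied the stationary bootstrap for the extremogram, and for return times between extreme events, at finitely many fixed lags. If one observation in $m$ is extreme, however, return times between clusters are of order $m$ and may be far longer than the bootstrap blocks. We consider general statistics of the exceedances in sliding windows of length $O(m)$, subject only to a linear growth bound. Under a $\beta$-mixing condition and a moment bound on cluster sizes, the stationary bootstrap centered at its own mean is consistent for all of them. The mean block length need only be large compared with the mixing range ($\log n$ under geometric mixing) and small compared with the sample size $n$. For the return time distribution at an empirical threshold we obtain an asymptotically exact confidence band, simultaneously over all lags. We also find the joint limit law of the statistic and its bootstrap mean. When the bias from broken clusters is negligible, this law gives the limiting coverage of the basic and percentile intervals. A nominal 95\% basic interval can have coverage below 70\%, even for iid data.

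\section{Introduction}

How long does it take until an extreme event happens again? For market losses, floods or heat waves, the distribution of this waiting time is one of the most direct descriptions of risk. Let $X_1,\ldots,X_n$ be a sample from a strictly stationary series, and let $a_m$ be the level exceeded with probability $1/m$, where $m\to\infty$ and $k=n/m\to\infty$. The extremogram of Davis and Mikosch \cite{DM} is the limit of $P(X_h>a_m\mid X_0>a_m)$. Davis, Mikosch and Cribben \cite{DMC} constructed confidence intervals for these probabilities with the stationary bootstrap of Politis and Romano \cite{PR}. Motivated by work of Geman and Chang, they did the same for the {\em return times extremogram}, whose pre-asymptotic version is the probability mass function of
\[
G(h)=P\Big(\max_{1\le t\le h}X_t>a_m\;\Big|\;X_0>a_m\Big),\qquad h=1,2,\ldots.
\]

Three difficulties stand between that theory and a confidence band for $G$.
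\begin{enumerate}
\item[(i)] Fixed lags only see returns within a cluster. The remaining mass of $G$, which under the usual conditions is the extremal index, sits at lags of order $m$; see Ferro and Segers \cite{FS}. For iid data this is all of the mass.
\item[(ii)] At such lags the statistic depends on windows which may contain many bootstrap blocks. Then hardly any window of the bootstrap series is a window of the data.
\item[(iii)] The bootstrap replicates are not centered at the estimate. This effect is pointed out in the examples of \cite{DMC}.
\end{enumerate}
Difficulty (ii) is shared by sliding block maxima and by blocks estimators of the extremal index.

The objective of this paper is to resolve all three, for series which satisfy the mixing and moment conditions (M) and (C) below. Regular variation is not assumed. Theorem~\ref{thm:1} shows that (ii) does no harm to the shape of the bootstrap distribution. After centering at the bootstrap mean, it is asymptotically correct for every window statistic with the growth bound \eqref{eq:env}. The blocks must exceed the mixing range in order and be $o(n)$, but they may be much shorter than the window, comparable with it, or much longer. The reason is that a cut rarely hits a cluster, and different clusters were almost independent to begin with.

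What resampling does destroy is the particular arrangement of the clusters in the sample. Theorem~\ref{thm:2} describes the effect: in the bootstrap mean, an interaction between clusters which spans $d$ time units is damped by $(1-p)^d$, where $1/p$ is the mean block length. Thus the shift in (iii) has a random part which can be as large as the sampling error. Corollary~\ref{cor:1} gives the consequences for coverage. Finally, Theorem~\ref{thm:3} deals with (i). For a continuous marginal distribution it gives a band for the entire return time distribution, with the threshold estimated from the data. As in \cite{DMC}, all targets are pre-asymptotic quantities.

The closest earlier work is the following. Drees \cite{D} proved consistency of a multiplier bootstrap for the cluster functionals of Drees and Rootz\'en \cite{DR}, including extremograms at fixed lags with estimated thresholds. These statistics are additive over clusters. Limit theory on the scale $m$ was given by Robert \cite{R} for inter-exceedance times, and by Robert, Segers and Ferro \cite{RSF} and B\"ucher and Segers \cite{BSe} for sliding block maxima. B\"ucher and Staud \cite{BSt} showed that naive resampling of sliding maxima is inconsistent, and repaired it by means of circular block maxima. They allow unbounded functions of the maximum, which we do not. Their method, like the blocks-of-blocks method going back to K\"unsch \cite{K}, resamples stretches longer than the window. We know of no earlier consistency theorem for such statistics with blocks shorter than the window.

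Some of the ideas we use are familiar in other settings. Centering at the bootstrap mean is standard for sample means; see Lahiri \cite{L}. The asymptotic independence of clusters goes back to Hsing, H\"usler and Leadbetter \cite{HHL}. For iid data, averaging over resamples is known to alter the higher order terms of a statistic (Buja and Stuetzle \cite{BuS}) and to reduce the variance of block maxima estimators (Oorschot and Zhou \cite{OZ}). The damping in Theorem~\ref{thm:2} resembles the noise operator in Benjamini, Kalai and Schramm \cite{BKS}.

Section~\ref{sec:2} introduces the conditions and the statistics, and Section~\ref{sec:3} contains the general bootstrap theory. Examples follow in Section~\ref{sec:4}, and the band for return times in Section~\ref{sec:5}. The proofs are collected in the Appendix.

\section{A Short Interlude on Window Statistics}\label{sec:2}

For each $n$, let $(Y_t)_{t\in\bbz}$ be a strictly stationary $\bbr^d$-valued sequence in which non-extreme observations have been set to zero. A typical choice is $Y_t=a_m^{-1}X_tI_{\{|X_t|>a_m\}}$. We call $t$ an {\em exceedance} if $Y_t\ne0$, and write $N(J)$ for the number of exceedances in $J\subset\bbz$. Intervals of times are intervals of integers. Throughout, $m=m_n$ is an integer, $k=n/m\to\infty$, and $C$ denotes constants which do not depend on $n$.

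Let $\beta_n(j)$ be the coefficient of absolute regularity between $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge j}$. We need two conditions.
\begin{enumerate}
\item[(M)] There are integers $l=l_n\ge1$ with $l/m\to0$ and $\beta_n(l)\le Cn^{-10}$.
\item[(C)] $E\,N([1,j])^{10}\le C\,j/m$ for $1\le j\le m$.
\end{enumerate}
We call $l$ the {\em mixing range}. Condition (C) bounds a moment of the cluster size, and implies $\pi=P(Y_0\ne0)\le C/m$.

Fix an integer $w_0$ and put $w=w_0m$. A sequence of measurable functions $f=f^{(n)}:(\bbr^d)^w\to\bbr$ is {\em admissible} if
\begin{equation}\label{eq:env}
|f(y)|\le C+\sum_{s=1}^wb_sI_{\{y_s\ne0\}}\quad\mbox{for some $b_s\ge0$ with}\quad\sum_{s=1}^wb_s\le Cm .
\end{equation}
Neither continuity nor convergence of $f$ is required. Writing $f_t(y)=f(y_t,\ldots,y_{t+w-1})$, we define the {\em window statistic} and its target by
\[
\wh\vt=\frac1n\sum_{t=1}^nf_t(Y),\qquad\vt=Ef_1(Y).
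\]
In $\wh\vt$ the indices are read modulo $n$. Omitting the windows which wrap around would change $\wh\vt$ by $O_P(1/k)$ only.

The choice $f(y)=mI_{\{y_1\in A,\,y_{1+h}\in B\}}$ with $0\notin A$ gives the numerator of an extremogram or cross-extremogram. The choice $f(y)=mI_{\{y_1\ne0,\,y_2=\cdots=y_{h+1}=0\}}$ counts return times longer than $h$, for any $h=O(m)$. Every uniformly bounded $f$ is admissible, for example a bounded function of the number of exceedances in the window, of their sum, or of their componentwise maximum.

We also need a measure of how far $f$ is from being additive over clusters. Choose integers $r=r_n$ with $l/r\to0$ and $r/m\to0$. Let $\wt Y$ consist of independent copies of $(Y_1,\ldots,Y_r)$ placed on the blocks $B_i=(ir,(i+1)r]$, $i\in\bbz$. A square integrable function $g$ of finitely many blocks is the sum of its orthogonal Hoeffding components
\[
g_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}E\big(g\mid\wt Y_{B_i},\,i\in A'\big),\qquad A\subset\bbz\mbox{ finite}.
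\]
For $A\neq\emptyset$ put $F_A=m^{-1}\sum_{t\in\bbz}(f_t(\wt Y))_A$, which is a finite sum. The {\em interaction measure} of $f$ is
\begin{equation}\label{eq:mu}
\mu_n=\frac mr\sum_{A:\,\min A=0}E(F_A^2)\,\delta_{(r/m)\max A}.
\end{equation}
Its atom at zero is the variance due to single clusters. Its mass at $x>0$ is due to groups of clusters spanning $xm$ time units. The measures $\mu_n$ live on $[0,w_0+1]$. We show in Section~\ref{sec:p2} that, under (M) and (C), their masses are bounded and their weak limits do not depend on $r$.

\section{The Bootstrapped Window Statistic}\label{sec:3}

\subsection{Stationary bootstrap}
Declare each $t\in\bbz$ a {\em cut} with probability $p=p_n$, independently. A cut at $t$ separates $t$ from $t+1$, so the cuts partition $\bbz$ into {\em pieces} of geometric length. Fill each piece with consecutive observations, read modulo $n$ from an independent uniform starting point. This gives a series $Y_t^\ast=Y_{K_t}$ which is stationary given the data. We write $P^\ast,E^\ast,\var^\ast,{\mathcal L}^\ast$ for probability, mean, variance and law given the data, and put
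\[
\wh\vt^\ast=\frac1n\sum_{t=1}^nf_t(Y^\ast),\qquad\ov\vt_p=E^\ast\wh\vt^\ast,\qquad\ov\vt_0=\wh\vt .
\]
It is the series which is resampled, not the windows. Hence one set of bootstrap series serves all statistics, and $\ov\vt_p$ is computed by averaging the replicates.

\subsection{Main results}
Let $d_{BL}$ be the bounded Lipschitz metric, which metrizes weak convergence.

\begin{theorem}\label{thm:1}
Assume the following.
\begin{enumerate}
\item Conditions {\rm (M)} and {\rm (C)} hold, and $f$ is admissible.
\item The block length satisfies
\begin{equation}\label{eq:p}
p\,l\to0\quad\mbox{and}\quad n\,p\to\infty .
\end{equation}
\end{enumerate}
Then $\sigma_n^2=k\,\var(\wh\vt)$ is bounded, $k\,\var^\ast(\wh\vt^\ast)-\sigma_n^2\stp0$, and
\begin{align}
d_{BL}\big({\mathcal L}(\sqrt k(\wh\vt-\vt)),N(0,\sigma_n^2)\big)&\to0,\label{eq:clt}\\
d_{BL}\big({\mathcal L}^\ast(\sqrt k(\wh\vt^\ast-\ov\vt_p)),N(0,\sigma_n^2)\big)&\stp0.\label{eq:bclt}
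\end{align}
\end{theorem}

Condition \eqref{eq:p} does not involve $m$. Under geometric mixing it asks only that $\log n\ll1/p\ll n$. Linear combinations of admissible functions are admissible, so the theorem holds jointly for finitely many statistics. It extends to ratios by the delta method.

We now turn to the center $\ov\vt_p$.

\begin{theorem}\label{thm:2}
Assume the following.
\begin{enumerate}
\item Conditions {\rm (M)} and {\rm (C)} hold, and $f$ is admissible.
\item The sequences $p_1,p_2\in[0,1]$ satisfy $p_ir\to0$, with $r$ as in \eqref{eq:mu}.
\end{enumerate}
Then there are constants $\vt_p$ with
\begin{equation}\label{eq:bias}
|\vt_p-\vt|\le C\,p\,l
\end{equation}
such that the $d_{BL}$-distance between the law of $\sqrt k(\ov\vt_{p_i}-\vt_{p_i})_{i=1,2}$ and the centered normal law with covariances
\begin{equation}\label{eq:cov}
\int(1-p_i)^{mx}(1-p_j)^{mx}\,\mu_n(dx),\qquad i,j=1,2,
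\end{equation}
tends to zero.
\end{theorem}

Whenever $p_il\to0$, there is an $r$ for which the second condition holds.

\subsection{Coverage of bootstrap intervals}
Fix $\gamma\in(0,1)$. Let $q_-$ and $q_+$ be the $\gamma/2$- and $(1-\gamma/2)$-quantiles of $\wh\vt^\ast$ under $P^\ast$. The {\em centered}, {\em basic} and {\em percentile} intervals are, respectively,
\[
[\wh\vt+\ov\vt_p-q_+,\ \wh\vt+\ov\vt_p-q_-],\qquad[2\wh\vt-q_+,\ 2\wh\vt-q_-],\qquad[q_-,q_+].
\]
The confidence intervals in \cite{DMC} are of the basic type. Put $e_c(x)=e^{-cx}$ for $c<\infty$, and $e_\infty(x)=I_{\{x=0\}}$.

\begin{corollary}\label{cor:1}
In addition to the conditions of Theorem~\ref{thm:1}, assume that $pl\sqrt k\to0$, that $pm\to c\in[0,\infty]$, and that $\mu_n$ converges weakly to a measure $\mu$ of total mass $\sigma^2>0$. Let $z$ be the $(1-\gamma/2)$-quantile of $N(0,1)$. Then the three intervals cover $\vt$ with limiting probability $P(|N(0,v)|\le z\sigma)$, where, respectively,
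\[
v=\sigma^2,\qquad v=\int(2-e_c)^2\,d\mu,\qquad v=\int e_c^2\,d\mu .
\]
Moreover, ${\mathcal L}^\ast(\sqrt k(\wh\vt^\ast-\wh\vt))$ converges in probability to $N(0,\sigma^2)$ if and only if $c=0$ or $\mu((0,\infty))=0$.
\end{corollary}

Outside these two cases the basic interval undercovers and the percentile interval overcovers. This happens although the condition $pl\sqrt k\to0$ has removed the bias \eqref{eq:bias} due to broken clusters.

\section{Examples}\label{sec:4}

\subsection{GARCH and stochastic volatility}
Suppose that $\beta_n(j)\le Ce^{-\epsilon j}$, $m\ge n^\epsilon$, $\pi\le C/m$ and
\begin{equation}\label{eq:pair}
P(Y_h\ne0\mid Y_0\ne0)\le C(e^{-\epsilon h}+m^{-\epsilon}),\qquad h\ge1,
\end{equation}
for some $\epsilon>0$. Then (M) holds with $l=O(\log n)$, and (C) holds too. To see this, expand $N([1,j])^{10}$ and split each ordered tuple of times at its gaps of length at least $l$. Treating the groups as independent costs $O(j^{10}n^{-10})$ in total. The sum over the positions of one group is at most
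\[
Cj\pi\sum_{0\le h<10l}(h+1)^8P(Y_h\ne0\mid Y_0\ne0)\le Cj/m .
\]

Let $Y_t=a_m^{-1}X_tI_{\{|X_t|>a_m\}}$ with $P(|X_0|>a_m)=1/m$, where $X_t=\sigma_tZ_t$ is geometrically $\beta$-mixing and regularly varying with index $\alpha$. For a GARCH$(1,1)$ process and small $\delta>0$, the volatility recursion gives
\[
E(|X_h|^\delta\mid Z_t,\,t\le0)\le C(1+e^{-\epsilon h}\sigma_1^\delta).
\]
Since $|X_0|\le C\sigma_1$, Markov's inequality and Karamata's theorem give \eqref{eq:pair}. For a stochastic volatility process with Gaussian log-volatility independent of the iid noise, \eqref{eq:pair} follows from Markov's inequality applied to $|X_0X_h|^{3\alpha/4}$.

\subsection{The extremogram at a fixed lag}
Let $f(y)=mI_{\{y_1\in A,\,y_{1+h}\in B\}}$ with $h\ge1$ fixed and $0\notin A\cup B$. Conditioning on whether a cut separates the two times gives
\[
\ov\vt_p=(1-p)^h\wh\vt+O_P(p/m).
\]
If $\vt$ has a positive limit, $p\to0$ and $np^2/m\to\infty$, then $\sqrt k(\ov\vt_p-\wh\vt)\stp-\infty$. These are the growth conditions of \cite{DMC}. Under them, centering at $\wh\vt$ therefore requires resampling the lagged vectors. If the series itself is resampled, one has to center at $\ov\vt_p$.

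\subsection{Long return times}\label{sec:ex}
Let $h/m\to u\in(0,\infty)$ and $P(N([1,m])=0)\to e^{-\lambda}$ with $\lambda>0$. For a bounded sequence $\rho$, consider
\begin{equation}\label{eq:fex}
f(y)=mI_{\{y_1\ne0\}}\big(I_{\{y_2=\cdots=y_{h+1}=0\}}-\rho\big).
\end{equation}
If $m\pi=1$ and $\rho=1-G(h)$, this linearizes the fraction of return times longer than $h$. We show in Section~\ref{sec:p3} that, on $(0,\infty)$, every weak limit $\mu$ of $\mu_n$ has the density
\begin{equation}\label{eq:dens}
\lambda^2e^{-2\lambda u}\big(1-\lambda(u-x)\big)^2e^{\lambda x}\,I_{\{0<x<u\}} .
\end{equation}
Its mass is $\lambda e^{-2\lambda u}(e^{\lambda u}-1-\lambda^2u^2)>0$.

For iid data with $m\pi=1$ we have $\lambda=1$, and $\sigma^2=e^{-u}(1-e^{-u})$ because the return times are iid geometric. Hence $\mu(\{0\})=u^2e^{-2u}$. Under the conditions of Corollary~\ref{cor:1} with $c=\infty$, the basic interval has
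\[
v/\sigma^2=4-3u^2/(e^u-1).
\]
At nominal level 95\%, its limiting coverage is about 81\% for $u=1$. It tends to about 67\% as $u\to0$ or $u\to\infty$.

\section{Further Extensions: the Entire Return Time Distribution}\label{sec:5}

We now remove the bound on the lag and allow a random threshold. Let $(X_t)$ be real-valued and strictly stationary with continuous marginal distribution function $F$. Losses and two-sided events are covered by passing to $-X_t$ or $|X_t|$. Put
\[
R_t(a)=\min\{j\ge1:X_{t+j}>a\},\qquad G_a(h)=P(R_0(a)\le h\mid X_0>a).
\]
Let $\wh G_a$ be the empirical distribution function of the $R_t(a)$ with $1\le t\le n$ and $X_t>a$, indices being read modulo $n$. Apart from the last return time, this is the cumulated return times sample extremogram of \cite{DMC}.

Let $G_a^\ast$ be the same quantity for the bootstrap series, which is continued past $n$ to complete the last return time. The center is the return time distribution of the bootstrap series,
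\[
\ov G_a(h)=P^\ast(R_0^\ast(a)\le h\mid X_0^\ast>a).
\]
It is computed by pooling the return times of all replicates.

\begin{theorem}\label{thm:3}
Assume that $F$ is continuous and that the following hold.
\begin{enumerate}
\item The sequence $Y_t=(X_t-a_{m/2})_+$ satisfies {\rm (M)} and {\rm (C)}.
\item The block length satisfies \eqref{eq:p}.
\item The threshold $\wh a$ is a function of the data with $m(1-F(\wh a))\stp1$.
\end{enumerate}
For $\gamma\in(0,1)$, let $c^\ast$ be the $(1-\gamma)$-quantile of $\sup_{h\ge1}|G^\ast_{\wh a}(h)-\ov G_{\wh a}(h)|$ under $P^\ast$. Then $c^\ast=O_P(k^{-1/2})$ and
\[
P\big(|\wh G_{\wh a}(h)-G_{\wh a}(h)|\le c^\ast\mbox{ for all }h\ge1\big)\to1-\gamma .
\]
\end{theorem}

By \eqref{eq:clt} for exceedance counts, $\wh a$ may be the $(\lfloor k\rfloor+1)$st largest observation. The threshold is held fixed across replicates. The target is the true return time distribution at the threshold actually used.

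\section{Appendix: Proofs}

\subsection{Preliminaries}
Write $\beta=\beta_n(l)$, and $\|\cdot\|_j$ for the $L^j$ norm. If $q$ sets of times are ordered and separated by gaps of at least $l$, then the joint law of $Y$ on them is within $q\beta$ of the product law in total variation. We refer to this as {\em decoupling}.

Let $P$ also denote the law of $Y$. For a partition $\Pi$ of an interval into pieces, let $P^\Pi=\bigotimes_{J\in\Pi}P_J$ be the product of the marginals.

\begin{lemma}\label{lem:glue}
{\rm (a)} If $\Pi$ has $q$ cuts, then $d_{TV}(P,P^\Pi)\le Cql/m$ on the interval.

{\rm (b)} For an interval $J$ with $|J|\le m$, the tenth moment of $N(J)$ under $P^\Pi$ is at most $C$, uniformly in $\Pi$. The same holds for the bootstrap series given only its cuts.
\end{lemma}

\begin{proof}
(a) Remove the $l$ times up to and including each cut. Under either law they contain an exceedance with probability at most $ql\pi$. On the remaining times the laws differ by at most $q\beta$.

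(b) For independent $\xi_i\ge0$, Rosenthal's inequality states that
\[
E\Big(\sum\xi_i\Big)^{10}\le C\Big(\sum E\xi_i\Big)^{10}+C\sum E\xi_i^{10}.
\]
Together with (C), this settles the case of $P^\Pi$. For the bootstrap, apply it given the data and the cuts. The sum of the means is at most $N([1,n])/k$, which is bounded in $L^{10}$. A piece of length $j$ is copied from at most two intervals of the data, so the tenth moment of its count, averaged over the data, is at most $Cj/m$.
\end{proof}

By \eqref{eq:env}, for an interval $J$ of length $O(m)$,
\begin{equation}\label{eq:sum}
m^{-1}\sum_{t\in J}|f_t|\le C\big(1+N(J+[0,w))\big).
\end{equation}
Put $U_j(f)=m^{-1}\sum_{t\in((j-1)m,jm]}(f_t(Y)-\vt)$. These variables are bounded in $L^4$ and bounded by $Cm$. Along each residue class modulo $w_0+2$ they can be decoupled. For admissible $f,g$ let
\[
s_n(f,g)=\sum_{|j|\le w_0+1}\cov(U_0(f),U_j(g)).
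\]
Then, uniformly for $1\le M\le k$,
\begin{equation}\label{eq:mom}
\cov\Big(\sum_{j=1}^MU_j(f),\sum_{j=1}^MU_j(g)\Big)=Ms_n(f,g)+O(1),\qquad\Big\|\sum_{j=1}^MU_j(f)\Big\|_4\le C\sqrt M,
\end{equation}
since the decoupling errors in these moments are $O(n^5\beta)$.

\begin{lemma}\label{lem:clt}
Fix $K$. Let $(U_j)$ be stationary with $EU_1^4\le K$ and strong mixing coefficients $\alpha(j)\le Kj^{-10}$ for $1\le j\le\nu$. Put $v(M)=\var(U_1+\cdots+U_M)/M$. Then $|v(\nu)-v(M)|\le C_K/M$ for $M\le\nu$. As $\nu\to\infty$, uniformly over such sequences,
\[
d_{BL}\Big({\mathcal L}\Big(\nu^{-1/2}\sum_{j=1}^\nu(U_j-EU_j)\Big),N(0,v(\nu))\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Davydov's inequality (see \cite{Dou}) gives $|\cov(U_0,U_j)|\le C_Kj^{-5}$, which proves the first claim. Now alternate big blocks of length $\lfloor\nu^{1/5}\rfloor$ and small blocks of length $\lfloor\nu^{1/10}\rfloor$. The small blocks and the remainder contribute variance $o(1)$. Factorizing the characteristic function of the big blocks costs $O(\nu^{4/5}\nu^{-1})$. Their normalized third absolute moments add up to $O(\nu^{4/5}\nu^{3/5}\nu^{-3/2})=o(1)$, so Lyapunov's theorem applies.
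\end{proof}

By \eqref{eq:sum}, $\sqrt k(\wh\vt-\vt)$ differs from $k^{-1/2}\sum_{1\le j\le k}U_j(f)$ by $O(k^{-1/2})$ in $L^2$. Hence $\sigma_n^2=s_n(f,f)+o(1)$ is bounded, and Lemma~\ref{lem:clt} proves \eqref{eq:clt}. This part does not involve $p$.

\subsection{Proof of Theorem~\ref{thm:1}}
Let $\tau=m\lceil1/(pm)\rceil$. Then $p\tau\ge1$ and $\tau/n\to0$. If $pm\ge1$ then $\tau=m$, and otherwise $\tau\le2/p$. Put
\[
U_j^\ast=(m\tau)^{-1/2}\sum_{t\in((j-1)\tau,j\tau]}(f_t(Y^\ast)-\vt).
\]
The bootstrap series starts afresh after each cut. Under $P^\ast$, the sequence $(U_j^\ast)$ is therefore stationary with $\alpha(j)\le e^{-(j-1-w_0)}$.

We first show that, unconditionally,
\begin{equation}\label{eq:four}
E(U_1^\ast)^4\le C,
\end{equation}
and that the same holds if the sum is stopped before $\tau$. If $pm\ge1$, use \eqref{eq:sum} and Lemma~\ref{lem:glue}(b).

If $pm<1$, condition on the cuts and starting points. Let $q$ be the number of pieces in $[1,\tau+w]$. Each wraps around at most once. The $t$ whose windows contain no cut and no wrap form at most $2q$ intervals. By \eqref{eq:mom}, each of these contributes $O(1)$ to $\|U_1^\ast\|_4$. The other $t$ form at most $2q$ intervals of length at most $w$. By \eqref{eq:sum} and (C), each of these contributes $O(q)$. Since $p\tau\le2$, all moments of $q$ are bounded, and \eqref{eq:four} follows.

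The main step is the next lemma. The use of two independent resamples goes back to Hoeffding \cite{H}.

\begin{lemma}\label{lem:two}
Fix $M$ and let $W=M\tau+w$. Draw two bootstrap series independently from the same data. On $[1,W]$, their unconditional joint law is within $o(1)$ of $P\otimes P$ in total variation.
\end{lemma}

\begin{proof}
Let $\Pi,\Pi'$ be the two partitions of $[1,W]$. Let $L_1,\ldots,L_q$ be the lengths of all their pieces, so that $\sum L_i=2W$. Call a piece {\em bad} if the arc of the data from which it is copied wraps around, or comes within distance $l$ of the arc of another piece. Given the partitions, piece $i$ is bad with probability at most $C(qL_i+W+ql)/n$.

Now condition on the starting points as well. Piece $i$ contains an exceedance with probability at most $\min(1,\pi L_i)$, both for the bootstrap series and under $P^\Pi\otimes P^{\Pi'}$. The pieces which are not bad can be decoupled. The expected distance between these two laws is thus at most
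\begin{equation}\label{eq:bad}
2W\beta+\frac Cn\,E\sum_{i=1}^q\min(1,\pi L_i)\,(qL_i+W+ql).
\end{equation}
If $pm<1$, then $q$ has bounded moments and \eqref{eq:bad} is $O(\tau/n)$.

If $pm\ge1$, then $W=O(m)$ and $\|q\|_2\le Cpm$. Further, $\sum L_i^2$ is the sum, over all $2W$ times, of the length of the piece containing that time. Hence $\|\sum L_i^2\|_2\le Cm/p$. The second term in \eqref{eq:bad} is then at most
\[
\frac C{mn}\,E\Big(q\sum L_i^2+W^2+qlW\Big)\le\frac{Cm}n(1+pl)\to0 .
\]

Finally, Lemma~\ref{lem:glue}(a) gives $E\,d_{TV}(P^\Pi,P)\le CpWl/m\le C(pl+l/m)\to0$, and likewise for $\Pi'$.
\end{proof}

Let $V^\ast=U_1^\ast+\cdots+U_M^\ast$, and let $V$ be the same function of $Y$. For bounded measurable $\psi$, Lemma~\ref{lem:two} shows that the first two moments of $E^\ast\psi(V^\ast)$ are $E\psi(V)+o(1)$ and $(E\psi(V))^2+o(1)$. Thus $E^\ast\psi(V^\ast)-E\psi(V)\stp0$. By \eqref{eq:mom}, \eqref{eq:four} and truncation, this extends to $\psi(x)=x$ and $\psi(x)=x^2$. Using \eqref{eq:mom} again,
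\[
M^{-1}\var^\ast(V^\ast)=M^{-1}\var(V)+o_P(1)=\sigma_n^2+O(1/M)+o_P(1).
\]

With $\nu=\lfloor n/\tau\rfloor\to\infty$,
\[
\sqrt k(\wh\vt^\ast-\ov\vt_p)=(\tau/n)^{1/2}\sum_{j=1}^\nu(U_j^\ast-E^\ast U_j^\ast)
\]
up to a term with second moment $O(\tau/n)$. Apply Lemma~\ref{lem:clt} under $P^\ast$ on the event $\{E^\ast(U_1^\ast)^4\le K\}$, whose probability is at least $1-C/K$. Letting $n$, $M$ and $K$ tend to infinity in this order proves \eqref{eq:bclt} and the consistency of the variance. \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:p2}
Let $\Pi$ be the random partition of $[1,w]$ by cuts of probability $p$. For a probability measure $Q$ on $(\bbr^d)^w$ define
\[
\Phi(Q)=\Phi_p(Q)=E_\Pi\int f\,d\bigotimes_{J\in\Pi}Q_J .
\]
Let $\wh P$ be the empirical measure of the $n$ circular windows. Then $\ov\vt_p=\Phi_p(\wh P)$, and we put $\vt_p=\Phi_p(P)$. Constants below do not depend on $p$.

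\medskip\noindent{\em The bias.}
The derivative $d\vt_p/dp$ is the sum over $t<w$ of the expected change of $\int f\,dP^\Pi$ when $t$ is switched from a non-cut to a cut. Let $f^\circ$ be $f$ with the coordinates in $D_t=(t-l,t]\cap[1,w]$ set to zero. By decoupling, the change for $f^\circ$ is $O(m\beta)$. For any partition,
\[
\int|f-f^\circ|\,dP^\Pi\le Cl\pi+2\sum_{s=1}^wb_s\sum_{j\in D_t}\big(P(Y_s\ne0,Y_j\ne0)+\pi^2\big).
\]
By stationarity,
\[
\sum_{j=1}^wP(Y_s\ne0,Y_j\ne0)\le w^{-1}EN([1-w,2w])^2\le C/m .
\]
Each $j$ lies in at most $l$ of the sets $D_t$. Summing over $t$ gives $|d\vt_p/dp|\le Cl$, which proves \eqref{eq:bias}.

\medskip\noindent{\em Linearization.}
The functional $\Phi$ is a polynomial whose degree grows with $n$, but its derivatives can be bounded uniformly. For a signed measure $\Delta$ put $\|\Delta\|=m\max_s|\Delta|(\{y_s\ne0\})$. If $\Delta$ has total mass zero, then its marginal $\Delta_J$ has total variation norm at most $2|J|\,\|\Delta\|/m$. These bounds add up to $2w_0\|\Delta\|$ over $J\in\Pi$.

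The $j$th derivative of $\Phi$ is obtained by replacing $j$ distinct factors $Q_J$ by marginals of the directions, and summing over the choices. For the term $b_sI_{\{y_s\ne0\}}$ in \eqref{eq:env}, the factor containing $s$ contributes at most $\|Q\|/m$ or $\|\Delta^i\|/m$. Hence, for a probability measure $Q$ and directions of mass zero,
\begin{equation}\label{eq:der}
|\Phi^{(j)}(Q)(\Delta^1,\ldots,\Delta^j)|\le C_j(1+\|Q\|)\prod_{i=1}^j\|\Delta^i\| .
\end{equation}
Also $\Phi'(P)\Delta=\int g^p\,d\Delta$, where
\begin{equation}\label{eq:g}
g^p(y)=E_\Pi\sum_{J\in\Pi}\int\big[f(y_J,z_{J^c})-f(0_J,z_{J^c})\big]\,P^\Pi(dz).
\end{equation}
Only pieces with $y_J\ne0$ contribute. Thus $|g^p(y)|\le\sum_s(C+b_s)I_{\{y_s\ne0\}}$, and $g^p$ is admissible.

\begin{lemma}\label{lem:lin}
We have $\ov\vt_p-\vt_p=\int g^p\,d(\wh P-P)+O_P(1/k)$.
\end{lemma}

\begin{proof}
Split $[1,n]$ into $\lfloor k\rfloor$ cells with lengths in $[m,2m]$. Write $\wh P=\sum_cZ_c$, where $Z_c$ collects the windows starting in cell $c$. Put $\Delta_c=Z_c-EZ_c$, $\Delta=\sum_c\Delta_c$ and $\ov P=E\wh P$. By (C),
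\[
\|Z_c\|+\|EZ_c\|\le\xi_c/k\quad\mbox{for some $\xi_c$ with}\quad\|\xi_c\|_{10}\le C .
\]
At most $w$ windows wrap around, so $\|\ov P-P\|\le C/k$. By \eqref{eq:der}, expanding at $\ov P$ instead of $P$ costs $O_P(1/k)$. By Taylor's formula it therefore suffices to prove, uniformly in $u\in[0,1]$, that
\begin{equation}\label{eq:rem}
E\big[\Phi''(\ov P+u\Delta)(\Delta,\Delta)\big]^2\le Ck^{-2}.
\end{equation}

For $x=(x_c)$ with entries in $[0,1]$, the measure $Q(x)=\ov P+u\sum_cx_c\Delta_c$ is a probability measure with $\|Q(x)\|\le\sum_c\xi_c/k$. The left-hand side of \eqref{eq:rem} is the sum over $(c_1,\ldots,c_4)$ of $E\Psi(1,\ldots,1)$, where
\[
\Psi(x)=\Phi''(Q(x))(\Delta_{c_1},\Delta_{c_2})\;\Phi''(Q(x))(\Delta_{c_3},\Delta_{c_4}),\qquad|\Psi|\le Cm^6 .
\]
Call two cells {\em neighbors} if the arcs of data used by their windows are at circular distance less than $l$. Each cell has $O(1)$ neighbors, including itself. Call $i\in\{1,\ldots,4\}$ {\em isolated} if $c_i$ has no neighbor in common with any of the other three cells. For isolated $i$, let $O_i$ be the operator which sets $x_c=0$ for all neighbors $c$ of $c_i$.

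After applying $O_i$, and possibly other such operators, $\Psi$ is linear in $\Delta_{c_i}$. Otherwise it depends only on data at distance at least $l$ from the arc of $c_i$. That arc and those data form at most three ordered sets of times, so decoupling applies. Since $E\Delta_{c_i}=0$, the expectation is $O(m^6\beta)$. Consequently,
\[
E\Psi(1,\ldots,1)=E\prod_{i\ {\rm isolated}}({\rm Id}-O_i)\Psi(1,\ldots,1)+O(m^6\beta).
\]

Suppose that $j$ indices are isolated. Their neighborhoods are disjoint, so the $j$-fold difference is an integral of a $j$th mixed derivative. Its directions are $u\sum\Delta_c$, with the sum taken over the neighbors of an isolated $c_i$. By \eqref{eq:der} and H\"older's inequality with $2+4+j\le10$ factors, its expectation is $O(k^{-4-j})$.

The indices which are not isolated form at most two groups of nearby cells. Hence there are $O(k^{j+2})$ quadruples with $j$ isolated indices. The total is $O(k^{-2}+k^4m^6\beta)=O(k^{-2})$, which proves \eqref{eq:rem}.
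\end{proof}

By Lemma~\ref{lem:lin}, \eqref{eq:clt} and the Cram\'er--Wold device, the normal approximation holds with covariances $s_n(g^{p_i},g^{p_j})$. It remains to identify them.

\medskip\noindent{\em The covariances.}
Fix $M$ and put $S=m^{-1}\sum_{t=1}^{Mm}f_t$. Let $\Lambda$ be the smallest union of blocks $B_i$ containing $[1,Mm+w]$. Write $N(y)$ for the number of exceedances of $y$ in $\Lambda$, and $\wt P$ for the law of $\wt Y$. By Lemma~\ref{lem:glue}(a), $d_{TV}(P,\wt P)=O(l/r)$ on $\Lambda$.

Let $\nabla_iS$ be the change in $S$ when block $i$ is set to zero. It vanishes if that block is empty. It is bounded by $C(1+N(B_i+[-w,w]))$, with $C$ free of $M$. So under $\wt P$, for $i\ne j$,
\[
\sum_{A\ni i}ES_A^2\le E(\nabla_iS)^2\le Cr/m,\qquad\sum_{A\ni i,j}ES_A^2\le E(\nabla_i\nabla_jS)^2\le C(r/m)^2 .
\]
We have $S_A=F_A$ whenever all windows meeting $B_{\min A}$ start in $[1,Mm]$. This holds for all but $O(m/r)$ of the possible values of $\min A$. It follows that
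\begin{equation}\label{eq:mass}
\mu_n([0,\infty))\le C,\qquad\mu_n((0,\delta])\le C\delta\quad(\delta>0).
\end{equation}
It also follows that, with $d(A)=r(\max A-\min A)$ and uniformly in $M$ and $|\phi|\le1$,
\begin{equation}\label{eq:win}
\sum_{A\ne\emptyset}\phi(d(A)/m)\,ES_A^2=M\int\phi\,d\mu_n+O(1).
\end{equation}

Let $S^p=m^{-1}\sum_{t=1}^{Mm}g_t^p$. It is given by \eqref{eq:g} with $S$ in place of $f$ and with $\Pi$ a partition of $\Lambda$. Obtain $\wt\Pi$ from $\Pi$ by moving every cut to the end of its block. Define $\wt S^p$ by the same formula with $\wt\Pi$ and $\wt P$ in place of $\Pi$ and $P^\Pi$.

Under $\wt P$, integrating out the complement of $J\in\wt\Pi$ leaves the Hoeffding components whose blocks lie in $J$. The blocks in $A$ lie in a single piece of $\wt\Pi$ with probability $(1-p)^{d(A)}$. Therefore
\begin{equation}\label{eq:noise}
\wt S^p(\wt Y)={\rm const}+\sum_{A\ne\emptyset}(1-p)^{d(A)}S_A .
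\end{equation}

We claim that, for fixed $M$ and $pr\to0$,
\begin{equation}\label{eq:round}
|S^p(y)-\wt S^p(y)|\le o(1)\,(1+N(y))^3\quad\mbox{uniformly in }y .
\end{equation}
Given the cuts, each of the two sums over pieces has at most $N(y)$ non-zero terms, and each term is bounded by $C(1+N(y))$. With probability at least $1-N(y)rp$, no non-empty block of $y$ contains a cut. On this event the non-empty pieces $J\in\Pi$ and $\wt J\in\wt\Pi$ are matched in pairs which contain the same exceedances and satisfy $|J\triangle\wt J|\le2r$.

Replacing $J$ by $\wt J$ changes the integrand only if $z$ has an exceedance in $J\triangle\wt J$, which has probability $O(r/m)$. Replacing $P^\Pi$ by $\wt P$ changes the measure by $O(ql/m+l/r)$ in total variation, where $q$ is the number of cuts. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:glue}(b), each term changes by at most
\[
C(1+N(y))\,(r/m+l/r+ql/m)^{1/2}.
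\]
Since $E(ql/m)=O(pl)\to0$, this proves \eqref{eq:round}.

By \eqref{eq:sum}, the covariance of $S^{p_i}$ and $S^{p_j}$ changes by $o(1)$ when $P$ is replaced by $\wt P$. Combining this with \eqref{eq:mom} and \eqref{eq:win}--\eqref{eq:round},
\[
s_n(g^{p_i},g^{p_j})=\int(1-p_i)^{mx}(1-p_j)^{mx}\,\mu_n(dx)+O(1/M)+o(1).
\]
Letting $M\to\infty$ proves \eqref{eq:cov}. The left-hand side does not involve $r$. Taking $p_i=0$ and $p_j=c/m$ shows that the limiting Laplace transforms of $\mu_n$, and hence its weak limits, do not depend on $r$ either. \qed

\subsection{Proofs of Corollary~\ref{cor:1} and of \eqref{eq:dens}}\label{sec:p3}
Choose $r$ with $pr\to0$, and apply Theorem~\ref{thm:2} with $p_1=0$ and $p_2=p$. For $j=1,2$ we have $\int(1-p)^{jmx}\mu_n(dx)\to\int e_c^j\,d\mu$; when $c=\infty$ this uses \eqref{eq:mass}. By \eqref{eq:bias}, for all real $a,b$,
\[
\sqrt k\,\big[a(\wh\vt-\vt)+b(\ov\vt_p-\vt)\big]\stackrel d\to N\Big(0,\int(a+be_c)^2\,d\mu\Big).
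\]
By Theorem~\ref{thm:1}, $q_\pm=\ov\vt_p\pm(z\sigma+o_P(1))/\sqrt k$. The three intervals thus correspond to $(a,b)=(1,0)$, $(2,-1)$ and $(0,1)$. The last assertion of the corollary holds precisely when $\sqrt k(\ov\vt_p-\wh\vt)\stp0$, that is, when $\int(1-e_c)^2d\mu=0$. This proves the corollary.

For \eqref{eq:dens} we may take $\rho=0$, since that term only affects components with $|A|=1$. Let $\eta_i$ indicate that block $i$ of $\wt Y$ is empty, let $\varepsilon=1-E\eta_i$, and let $b=\lfloor h/r\rfloor$. By Lemma~\ref{lem:glue}(a), $m\varepsilon/r\to\lambda$.

The sum $S(\wt Y)$ equals the number of non-empty blocks in $[1,Mm]$ followed by $b$ empty ones, unless the block at the right end is non-empty or two non-empty blocks have index distance $b$ or $b+1$. These exceptions have probability $o(1)$, and both counts are bounded. By \eqref{eq:win}, which holds equally for the block count, we may compute $\mu$ from
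\[
\sum_i(\eta_{i+1}\cdots\eta_{i+b}-\eta_i\cdots\eta_{i+b}).
\]
Put $\chi_i=\eta_i/(1-\varepsilon)-1$, so that $E\chi_i^2=\varepsilon/(1-\varepsilon)$. If $\min A=0$ and $\max A=j\le b$, the coefficient of $\prod_{i\in A}\chi_i$ is
\[
(b-j)(1-\varepsilon)^b-(b+1-j)(1-\varepsilon)^{b+1}=(1-\varepsilon)^b\big((b+1-j)\varepsilon-1\big).
\]
For $j>b$ it is zero. Summing over these $A$, the mass at $jr/m$, $1\le j\le b$, is
\[
(m/r)\,\varepsilon^2(1-\varepsilon)^{2b-j-1}\big(1-(b+1-j)\varepsilon\big)^2 .
\]
These masses form Riemann sums for \eqref{eq:dens}. \qed

\subsection{Proof of Theorem~\ref{thm:3}}
By passing to subsequences, we may assume that either $pm\to0$ or $\inf_n pm>0$. Choose non-random levels $a_{m/2}\le a^-\le a^+$ with $m(1-F(a^\pm))\to1$ and $P(a^-\le\wh a\le a^+)\to1$. From now on $a\in[a^-,a^+]$ and $0\le h\le\infty$. Put
\[
H_a(h)=mP(X_0>a,R_0(a)\le h),\qquad\wh H_a(h)=k^{-1}\sum_{t=1}^nI_{\{X_t>a,\,R_t(a)\le h\}}.
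\]
Let $H_a^\ast$ be the bootstrap version of $\wh H_a$, and $\ov H_a=E^\ast H_a^\ast$. Write
\[
Z_a=\sqrt k(\wh H_a-H_a),\qquad Z_a^\ast=\sqrt k(H_a^\ast-\ov H_a).
\]
We reduce these processes to finitely many admissible statistics, starting with a maximal inequality.

\begin{lemma}\label{lem:max}
Let $(V_c,N_c)$, $c=1,\ldots,\nu$, be independent pairs of random functions. Suppose that $V_c(h,a)$ is non-decreasing in $h$, that $0\le V_c\le N_c(a^-)$, that $N_c\ge0$, and that
\[
|V_c(h,a)-V_c(h,a')|\le N_c(a)-N_c(a'),\qquad a\le a' .
\]
Put $e_c=\sup V_c$, $\varrho_0^2=\sum e_c^2$ and $\varrho_1^2=\sum N_c(a^-)^2$. Then
\[
\Big\|\sup_{h,a}\Big|\sum_c(V_c-EV_c)\Big|\,\Big\|_4\le C\,\|\varrho_0\|_4^{9/10}\|\varrho_1\|_4^{1/10}.
\]
\end{lemma}

\begin{proof}
Symmetrize with random signs and condition on the functions. Let $\psi(a)=\sum N_c(a^-)N_c(a)\in[0,\varrho_1^2]$. Then $\sum(N_c(a)-N_c(a'))^2\le|\psi(a)-\psi(a')|$. Hence the vectors $(N_c(a))_c$ have a Euclidean $\delta/2$-net of at most $1+4\varrho_1^2/\delta^2$ points.

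For each level in this net, the same argument applies to the monotone family indexed by $h$. So the vectors $(V_c(h,a))_c$ have a $\delta$-net of at most $(1+4\varrho_1^2/\delta^2)^2$ points. They lie in the ball of radius $\varrho_0\le\varrho_1$. Dudley's entropy bound \cite[Sections 2.2--2.3]{VW} now bounds the conditional $L^4$ norm by
\[
C\int_0^{\varrho_0}\sqrt{\log(1+4\varrho_1^2/\delta^2)}\,d\delta\le C\varrho_0^{9/10}\varrho_1^{1/10}.
\]
H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:equi}
For each $\delta>0$ there are grids $\Gamma_n\ni0$ of bounded cardinality, consisting of lags of size $O(m)$, with the following properties. Let $h'$ be the largest grid point not exceeding $h$. Then
\[
\limsup_nP\Big(\sup_{h,a}|Z_a(h)-Z_{a^-}(h')|>\delta\Big)\le\delta,
\]
and the same holds for $Z^\ast$. Moreover, $H_a(h)$ and $\ov H_a(h)$ are within $\delta+o_P(1)$ of $H_{a^-}(h')$, uniformly in $h$ and $a$.
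\end{lemma}

\begin{proof}
Fix a power $M$ of two and $\varepsilon\in(0,1)$. Choose a grid in $[0,Mm]$ with $O(1/\varepsilon)$ points, including both endpoints, such that $H_{a^-}(h_1-1)-H_{a^-}(h_0)\le\varepsilon$ for consecutive points $h_0<h_1$. We use two facts which hold on every path.
\begin{enumerate}
\item[(a)] Among $L$ consecutive times, at most one starts a return time longer than $L$.
\item[(b)] Raising the threshold affects an exceedance and its return time only if that exceedance or the next one is removed.
\end{enumerate}
By (a), $H_a(\infty)-H_a(Mm)\le1/M$. By (b), $|H_a-H_{a^-}|\le2mP(a^-<X_0\le a^+)\to0$. The corresponding bounds hold for $\ov H$. By Theorem~\ref{thm:2}, $\ov H_{a^-}-H_{a^-}\stp0$ at the grid points and their predecessors. Monotonicity now gives the last claim, once $M$ is large and $\varepsilon$ small.

For the first claim, consider three types of families of indicators $\iota_t=\iota_t(h,a)$:
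\begin{align*}
&{\rm(I)}&&I_{\{X_t>a,\;L<R_t(a)\le h\}},&&L<h\le2L;\\
&{\rm(II)}&&I_{\{X_t>a,\;h_0<R_t(a)\le h\}},&&h_0<h<h_1;\\
&{\rm(III)}&&I_{\{X_t>a^-,\;R_t(a^-)\le h_0\}}-I_{\{X_t>a,\;R_t(a)\le h_0\}},&&h_0\in\Gamma_n .
\end{align*}
In (I), $L$ runs through the numbers $2^im$ in $[Mm,nk^{-1/4}]$. In (II) and (III) we put $L=Mm$. For each family let
\[
\zeta=k^{-1/2}\sup_{h,a}\Big|\sum_{t=1}^n(\iota_t-E\iota_1)\Big|,
\]
and let $\zeta^\ast$ be its bootstrap version, centered by $E^\ast$. By (a), at most $1+k^{1/4}$ return times exceed $nk^{-1/4}$, so these are negligible. It therefore suffices to control the sum of the $\zeta$'s of type (I) and the maximum of the others, and likewise for $\zeta^\ast$.

\smallskip\noindent{\em The data.}
Replacing the circular sample by the stationary series changes the counts by at most two. Split $[1,n]$ into cells of length $L$, the last one possibly shorter. Let $V_c$ be the sum of the $\iota_t$ over cell $c$. Let $N_c(a)$ be twice the number of exceedances of $a$ in this cell and the next $2L$ times. By (b), the pathwise conditions of Lemma~\ref{lem:max} hold, and by (C), $\|N_c(a^-)\|_{10}\le CL/m$. Decouple the cells along residue classes modulo 4. For independent cells,
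\[
E\varrho_0^4\le\Big(\sum Ee_c^2\Big)^2+\sum Ee_c^4 .
\]
We obtain
\begin{equation}\label{eq:data}
\|\zeta\|_4\le C(m/L)^{2/5}\big(\|e_1\|_2+(L/n)^{1/4}\|e_1\|_4\big)^{9/10}+Ck^{-1/2}.
\end{equation}

For type (I), $e_1\le1$ by (a). Summing over the $O(\log k)$ values of $L$ gives $CM^{-2/5}+o(1)$.

For type (II), (b) gives $Ee_1\le M\varepsilon+o(1)$. Hence
\[
Ee_1^2\le(Ee_1)^{8/9}(Ee_1^{10})^{1/9}\le C_M\varepsilon^{8/9}+o(1),
\]
and $E\zeta^4\le C_M\varepsilon^{8/5}+o(1)$. There are $O(1/\varepsilon)$ such families, so their maximum is small for small $\varepsilon$. For type (III), $Ee_1\to0$, and so $\zeta\stp0$. Choosing first $M$ and then $\varepsilon$ proves the claim for $Z$.

\smallskip\noindent{\em A bound under $P^\ast$.}
The bootstrap series is generated by iid pairs, one for each time, consisting of a cut indicator and a new starting point. Take cells of a length $\tau\ge L$ with $p\tau\ge c_0>0$. Consider pairs $(V_c,N_c)$ satisfying the pathwise conditions of Lemma~\ref{lem:max}, and determined in a stationary way by the cuts and the $K_t$ in cells $c,c+1,c+2$.

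Let $D_c$ be the number of consecutive cells without a cut immediately before cell $c$. Then $P^\ast(D_c=d)\le e^{-c_0d}$. The pairs $(V_c,N_c)I_{\{D_c=d\}}$ are independent under $P^\ast$ along residue classes modulo $d+4$. Also
\[
\|e_cI_{\{D_c=d\}}\|_4^\ast\le\|e_c\|_8^\ast\,e^{-c_0d/8},
\]
where a star denotes a norm under $P^\ast$. Apply Lemma~\ref{lem:max} to each class and sum over $d$. The supremum of $k^{-1/2}|\sum_c(V_c-E^\ast V_c)|$ then has conditional $L^4$ norm at most
\begin{equation}\label{eq:boot}
C(m/\tau)^{1/2}\big(\|e_1\|_2^\ast+(\tau/n)^{1/4}\|e_1\|_4^\ast\big)^{4/5}\big(\|e_1\|_8^\ast\,\|N_1(a^-)\|_4^\ast\big)^{1/10}.
\end{equation}

\smallskip\noindent{\em Short pieces.}
For type (I) with $pL\ge1$, use \eqref{eq:boot} with $\tau=L$. By (a) and Lemma~\ref{lem:glue}(b), $E\zeta^\ast\le C(m/L)^{2/5}$.

If $\inf_n pm>0$, do the same for types (II) and (III). For type (II), the first paragraph of the proof gives $E^\ast e_1\le M\varepsilon+o_P(1)$. Moreover $e_1\le N_1(a^-)$, whose conditional tenth moment is $O_P(1)$ and does not depend on the grid. Thus
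\[
E^\ast(\zeta^\ast)^4\le O_P(1)\,\varepsilon^{64/45}+o_P(1).
\]
Since $64/45>1$, the maximum over the $O(1/\varepsilon)$ families is again small. For type (III), $\zeta^\ast\stp0$.

\smallskip\noindent{\em Long pieces.}
It remains to treat type (I) with $pL<1$, and types (II) and (III) with $pm\to0$. In all these cases $pL<1$ for large $n$. Let $\kappa_t$ indicate a cut in $[t,t+2L)$. Then
\begin{equation}\label{eq:three}
\iota_t^\ast=\iota_{K_t}+\kappa_t\iota_t^\ast-\kappa_t\iota_{K_t}.
\end{equation}
Put $W_s=\#\{1\le t\le n:K_t=s\}$. Since $E^\ast W_s=1$ and $\sum_sW_s=n$, the centered sum of the first terms in \eqref{eq:three} is
\[
\sum_{s=1}^nW_s(\iota_s-E\iota_1)-\sum_{s=1}^n(\iota_s-E\iota_1).
\]
The weights are independent of the data. Their maximum over a cell of length $L$ is at most the number of pieces whose arcs meet that cell. The pieces do so independently, each with probability at most $2/(np)$, and their number is $1+{\rm Bin}(n-1,p)$. Grouping them $\lceil np\rceil$ at a time shows that the maximum has bounded moments of all orders. Now condition on the weights, use the weighted sums as $V_c$, and multiply $N_c$ by this maximum. The proof of \eqref{eq:data} then gives the same bound for the weighted sum.

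For the other two terms in \eqref{eq:three}, use \eqref{eq:boot} with $\tau=\lceil1/p\rceil$. Let $q$ be the number of cuts in a cell and the next $2L$ times; its moments are bounded. The times in the cell with $\kappa_t=1$ form at most $q+1$ intervals of length at most $2L$, each inside one piece.

For the second term, let $N_c(a)$ be twice the total number of exceedances of $a$ in these intervals, each extended by $2L$. For the third, use the extended arcs of the data from which the intervals were copied. In both cases $\|N_1(a^-)\|_8\le CL/m$, by Lemma~\ref{lem:glue}(b) and (C).

For type (I), $e_1\le C(q+1)$ by (a). The mean of \eqref{eq:boot} is then at most
\[
C(pm)^{1/2}(L/m)^{1/10}\le C(m/L)^{2/5}.
\]
For types (II) and (III) it is at most $C_M(pm)^{1/2}\to0$. This proves the claim for $Z^\ast$.
\end{proof}

We can now finish the proof of the theorem. We have
\begin{align*}
\sqrt k(\wh G_a-G_a)(h)&=\big[Z_a(h)-G_a(h)Z_a(\infty)\big]/\wh H_a(\infty),\\
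\sqrt k(G_a^\ast-\ov G_a)(h)&=\big[Z_a^\ast(h)-\ov G_a(h)Z_a^\ast(\infty)\big]/H_a^\ast(\infty),
\end{align*}
and both denominators tend to one in probability, uniformly in $a$. Let $T_n$ and $T_n^\ast$ be the suprema over $h$ of the absolute values of these expressions at $a=\wh a$. By Lemma~\ref{lem:equi}, as $n\to\infty$ and then $\delta\to0$, they are approximated in probability by
\[
\max_{h\in\Gamma_n}|Z_{a^-}(h)-H_{a^-}(h)Z_{a^-}(\infty)|
\]
and by the same expression with $Z^\ast$. These maxima involve boundedly many admissible statistics, to which Theorem~\ref{thm:1} applies. In particular $T_n$ and $T_n^\ast$ are tight, so $c^\ast=O_P(k^{-1/2})$.

By a diagonal argument, every subsequence has a further subsequence along which ${\mathcal L}(T_n)$ and, in probability, ${\mathcal L}^\ast(T_n^\ast)$ converge to the same limit. Its distribution function $\Omega$ is the weak limit, as $\delta=1/j\to0$, of the laws of $\|\xi^\delta\|_\infty$. Here the $\xi^\delta$ are jointly Gaussian centered vectors, the limits on the respective grids. The coverage statement follows once we show that $\Omega$ is continuous.

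Gaussian measures are log-concave, so $\Omega$ is log-concave. It is therefore continuous in the interior of $\{\Omega>0\}$.

Next fix $x>0$. By Lemma~\ref{lem:equi} there is a $\delta$ such that, for all $\delta'<\delta$, the following event has probability at least $1/2$: every coordinate of $\xi^{\delta'}$ is within $x/2$ of the corresponding coordinate of $\xi^\delta$. This event and $\{\|\xi^\delta\|_\infty\le x/2\}$ are symmetric and convex. By the Gaussian correlation inequality \cite{Ro}, the probability of their intersection is at least the product of their probabilities. Hence
\[
\Omega(x)\ge\tfrac12P(\|\xi^\delta\|_\infty\le x/2)>0,
\]
and $\Omega$ is continuous on $(0,\infty)$.

It remains to exclude an atom at zero. The number of exceedances of $a^-$ in $[1,m]$ has mean tending to one and, by (C), a bounded second moment. It is therefore positive with probability bounded away from zero. Thus Section~\ref{sec:ex} applies to these exceedances, along subsequences, with $u=1$ and some $\lambda>0$. It shows that $Z_{a^-}(m)-G_{a^-}(m)Z_{a^-}(\infty)$ has only non-degenerate normal limits. By Lemma~\ref{lem:equi}, $T_n$ is at least the absolute value of this variable minus $o_P(1)$. Hence $\Omega(0)=0$, and the proof is complete. \qed

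\end{document}
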